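\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Is Stochastic Zeroth-order Optimization Dimension-free?\\
Kolmogorov Widths and a Type Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
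We study the minimization of a convex function from noisy function values, when the function is Lipschitz in a known norm and has a minimizer in a known set $K$. For every norm of nontrivial Rademacher type and every $K$, we prove that the query complexity is polynomially equivalent to the least dimension of a linear subspace that approximates $K$. With a separate argument for $\ell_1$, this determines, in every $\ell_q$ norm, exactly which sets allow polylogarithmic dependence on the ambient dimension. We then construct a norm in which polylogarithmically many queries suffice although every approximating subspace has polynomial dimension. Consequently, on a class of norms closed under subspaces and quotients, linear dimension reduction is optimal up to a polynomial if and only if the class has nontrivial type.
\end{abstract}

\section{INTRODUCTION}

Let $f:\R^d\to\R$ be an unknown convex function. An algorithm selects points $x_1,\dots,x_T$ adaptively, receives
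\begin{equation}
y_t=f(x_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,1)\ \text{independent},
\label{eq:model}
\end{equation}
and must return an approximate minimizer. In general this takes a number of queries polynomial in $d$. Wang, Du, Balakrishnan and Singh \cite{wdbs} showed that the dependence on $d$ becomes logarithmic if the gradients are sparse and the minimizer, gradients and Hessians are bounded in $\ell_1$. They asked whether norm bounds alone can have this effect, and whether the rate $T^{-1/2}$ is compatible with it.

Behind these questions is a broader one: \emph{which prior information removes the dimension from the problem?} We study it for information of two kinds, a set $K$ that contains a minimizer and a norm in which $f$ is Lipschitz. One sufficient condition is evident. If $K$ lies within $\eps$ of a subspace of small dimension $n(\eps)$, we can optimize over that subspace. An adaptive randomized algorithm seems to have many other options: it can select variables, estimate gradients by the Lasso, or run mirror descent in a suitable geometry. We determine when such options can give a superpolynomial gain.

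\begin{enumerate}
\item In every norm of nontrivial type they cannot. Any algorithm yields a subspace that approximates $K$ and whose dimension is polynomial in the number of queries (Theorem~\ref{thm:lower}). For type 2 the resulting lower bound is of order $n(32\eps)/\eps^2$, up to a logarithm and an additive $\eps^{-2}$. They also cannot in $\ell_1$ (Theorem~\ref{thm:l1}). This gives a necessary and sufficient condition for polylogarithmic dependence on $d$, for every $K$ and every $\ell_q$ norm (Corollary~\ref{cor:iff}).
\item For polytopes with polynomially many vertices and regular, slowly decaying widths, the type 2 lower bound is attained up to logarithms (Theorem~\ref{thm:upper}).
\item In general they can. There is a norm in which the $\ell_1$ ball has $n(1/4)\ge d^{1/20}$, and yet $\poly(\log d,1/\eps)$ queries suffice (Theorem~\ref{thm:tree}). It follows that nontrivial type is the exact boundary among classes closed under subspaces and quotients (Theorem~\ref{thm:dichotomy}).
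\end{enumerate}

\subsection{Related work}

Most work on model (\ref{eq:model}) seeks the best power of $d$ \cite{fkm,afhkr,shamir13,fokkema,rh}. For bounded convex functions on a convex body, Obozov, Dvinskikh and Gasnikov \cite{odg} place the exponent at high accuracy between $5/2$ and $2+1/\sqrt2$. They leave open which pairs of a set and a norm allow fewer than $d^2$ queries for nonsmooth functions. We address the polylogarithmic end of that question, with unrestricted queries as in \cite{wdbs}. Highly smooth objectives are treated in \cite{loginov}. For exact function values, \cite{dorn} gives lower bounds for a general set and norm through Euclidean images of the set. For linear objectives, \cite{mxj} relates non-adaptive complexity to Gaussian width and shows that adaptivity can gain a polynomial factor.

Restriction to a random subspace is a common device in black-box optimization \cite{rembo}. Asking whether subspace restriction is universal parallels the theorem of Srebro, Sridharan and Tewari \cite{sst} on the universality of mirror descent in online convex optimization. Widths classically govern deterministic algorithms with linear measurements, but randomized algorithms with exact measurements can do much better than widths predict \cite{knu}.

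Our lower bounds use three known devices. Running an algorithm on a reference model underlies the decision--estimation coefficient \cite{dec}. Hiding a signal by taking its maximum with a penalty is used, for example, in \cite{rh}. Lemma~\ref{lem:span} is a variant of the low $M^*$ estimate \cite{ptj}; in $\ell_\infty$ it is related to the comparison of approximate rank with factorization norms \cite{ls}. Our polytope algorithm combines Gaussian smoothing \cite{ns}, optimal design \cite{kw} and exponential weights. The separating norm is inspired by the use of bounded trees in Banach space theory \cite{pisierbook}.

\section{PROBLEM SETUP}

\subsection{Additional notation}

Fix a norm $\|\cdot\|$ on $\R^d$ with unit ball $B$, dual norm $\|\cdot\|_*$ and dual unit ball $B_*$. Distances refer to $\|\cdot\|$. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants, and $\widetilde{\mathcal O},\widetilde\Theta$ hide logarithmic factors. Throughout, $0<\eps\le1/2$, and $s_1,s_2,\dots$ are independent uniform signs.

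For $1<p\le2$ and $\tau\ge1$, the norm has \emph{type $p$ with constant $\tau$} if
\begin{equation}
\E\Big\|\sum_{j=1}^m s_ju_j\Big\|\le\tau m^{1/p}\qquad\text{for all $m$ and all }u_1,\dots,u_m\in B.
\label{eq:type}
\end{equation}
This is implied by the usual Rademacher type inequality \cite{lt}. For $1<q<\infty$, the $\ell_q$ and Schatten-$q$ norms have type $\min\{q,2\}$ with a constant depending only on $q$. The $\ell_\infty$ and spectral norms have type 2 with $\tau\lesssim\sqrt{\log 2d}$.

\subsection{Assumptions and evaluation measures}

Let $K\subseteq B$ be nonempty and compact; it need not be convex. The class $\cF$ consists of the functions that satisfy the following conditions.
\begin{enumerate}
\item[A1] (\emph{Convexity}): $f$ is convex on $\R^d$.
\item[A2] (\emph{Location of a minimizer}): $f$ attains its global minimum $f^*$ at a point of $K$.
\item[A3] (\emph{Lipschitz continuity}): $|f(x)-f(x')|\le\|x-x'\|$ for all $x,x'$.
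\end{enumerate}
The $\ell_1$ bounds on the minimizer and gradient in \cite{wdbs} correspond to taking $K$ to be the $\ell_1$ ball and $\|\cdot\|=\|\cdot\|_\infty$.

Algorithms may be adaptive and randomized, and their queries and output $x_{T+1}$ may lie anywhere in $\R^d$. We do not count computation. The \emph{query complexity} $N(\eps)$ is the least $T$ for which some algorithm has $\E f(x_{T+1})-f^*\le\eps$ for all $f\in\cF$. Since measuring one value to accuracy $\eps$ takes about $\eps^{-2}$ queries, we also use the normalized complexity
\[
S(\eps):=1+\eps^2N(\eps).
\]
The \emph{approximate dimension} of $K$ is the inverse of its sequence of Kolmogorov widths:
\[
n(\eps):=\min\{\dim V:\ V\text{ is a linear subspace and }K\subseteq V+\eps B\}.
\]

Our baseline is restriction to an optimal subspace $V$. By \cite[Theorem 1(a)]{odg}, a convex function on an $n$-dimensional convex body, observed through unbiased responses with second moment $\mathcal O(1)$, can be minimized to expected error $\eps$ with $\min\{\widetilde{\mathcal O}(n^3/\eps^2),\mathcal O(n^2/\eps^4)\}$ queries; the hidden factor is a power of $\log(n/\eps)$. Apply this to $f-f(0)$ on $V\cap2B$, which contains a point within $\eps$ of a minimizer. In every norm we obtain
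\begin{equation}
N(2\eps)\le\min\big\{\widetilde{\mathcal O}(n(\eps)^3/\eps^2),\ Cn(\eps)^2/\eps^4\big\}.
\label{eq:baseline}
\end{equation}
For our polynomial equivalences, any earlier bound of the form $\widetilde{\mathcal O}(\poly(n)/\eps^2)$, such as that of \cite{fokkema}, would also suffice.

\section{FROM ALGORITHMS TO SUBSPACES}

In this section we reverse (\ref{eq:baseline}). All proofs are in the appendix. For a subspace $V$ and $a>0$, let
\[
\cG(V,a):=\Big\{g\in B_*:\ g\perp V,\ \max_{\theta\in K}\ip g\theta\ge a\Big\}.
\]
These functionals witness that $V$ approximates $K$ poorly. We show that a successful algorithm provides one distribution that detects all of them, and that a few vectors built from this distribution span a subspace on which none of them vanishes.

\begin{lemma}\label{lem:test}
For every continuous $f_0\ge0$ there is a probability measure $\pi$ on $\R^d$ such that
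\[
\E_{x\sim\pi}\big(f(x)-f_0(x)\big)^2\ge\eps^2/S(\eps)\qquad\text{for all $f\in\cF$ with }f^*\le-8\eps.
\]
The same holds for any subclass of $\cF$, with $S$ defined for that subclass.
\end{lemma}

\begin{lemma}\label{lem:span}
Let $u_1,u_2,\dots$ be independent copies of a random vector $u\in B$, and let $k,m$ be positive integers. Suppose that
\[
\E\ip gu^2\ge\frac1k\quad\text{for all }g\in\cG(V,a),\qquad\text{and}\qquad\E\Big\|\sum_{j=1}^{mk}s_ju_j\Big\|<\frac m4.
\]
Then $K\subseteq V+W+aB$ for some subspace $W$ of dimension at most $m$.
\end{lemma}

We apply the two lemmas repeatedly, halving the distance from $K$ to the current subspace each time.

\begin{theorem}\label{thm:lower}
Suppose the norm has type $p>1$ with constant $\tau$. Then for every $K$ and $\eps$,
\[
n(32\eps)\le\big(C\tau^pS(\eps)\big)^{1/(p-1)}\log_2(1/\eps).
\]
In particular, for $p=2$,
\[
N(\eps)\ge\frac1{\eps^2}\left(\frac{c\,n(32\eps)}{\tau^2\log(1/\eps)}-1\right).
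\]
\end{theorem}

Thus for fixed $p$ and $\tau$, each of $S$ and $n$ is bounded by a polynomial in the other and in $\log(1/\eps)$, after changing the accuracy by a constant factor. The ambient dimension does not appear.

The type constants of $\ell_1$ grow polynomially with $d$, and probes along single coordinates can detect the hard functions of Theorem~\ref{thm:lower}. A second family of functions, which clips such probes, handles this case.

\begin{theorem}\label{thm:l1}
If $\|\cdot\|=\|\cdot\|_1$, then $n(48\eps)\lesssim S(\eps)^2/\eps^4$ for every $K$ and $\eps$.
\end{theorem}

The next statement is immediate from these two theorems and (\ref{eq:baseline}).

\begin{corollary}\label{cor:iff}
Consider any family of sets in dimensions $d\ge2$. Let the norm be $\ell_q$ for a fixed $1\le q\le\infty$, or Schatten-$q$ for a fixed $1<q\le\infty$. With all bounds uniform over the family and over $\eps$,
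\[
N(\eps)\le\poly(\log d,1/\eps)\quad\Longleftrightarrow\quad n(\eps)\le\poly(\log d,1/\eps).
\]
If $q>1$, then also
\[
N(\eps)\le\eps^{-2}\,\poly(\log(d/\eps))\quad\Longleftrightarrow\quad n(\eps)\le\poly(\log(d/\eps)).
\]
\end{corollary}

The weak sparsity condition proposed in \cite{wdbs} also bounds the Hessian. By the next result, the first equivalence holds for that class too, for every $K$.

\begin{proposition}\label{prop:smooth}
Let $\|\cdot\|=\|\cdot\|_\infty$. Let $S'$ be the normalized complexity of the twice differentiable $f\in\cF$ with $\sum_{i,j}|\partial_i\partial_jf|\le1$ everywhere. For $0<a\le1$ and $\eps=ca^3/\log(2d)$, we have $n(a)\lesssim S'(\eps)\log(2d)/\eps^2$.
\end{proposition}

\begin{remark}
Noise is essential. In the Euclidean norm the $\ell_1$ ball has $n(1/2)\ge3d/4$, because $\sum_i\dist(e_i,V)^2=d-\dim V$. Theorem~\ref{thm:lower} therefore requires $\Omega(d)$ queries at small constant accuracy. With exact values, polylogarithmically many suffice \cite{shamir17}.
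\end{remark}

\section{SHARP RATES FOR POLYTOPES}

When $K$ has few extreme points, the dependence on $n$ in (\ref{eq:baseline}) can be made linear. We use Algorithm~\ref{alg:ew}, whose analysis is standard.

\begin{algorithm}[t]
\KwIn{points $v_1,\dots,v_M$, number of rounds $T'$, step size $\eta$, a probing rule.}
\For{$t=1,\dots,T'$}{
Weights: $p_{t,i}\propto\exp(-\eta\sum_{t'<t}\widehat g_{t',i})$ and $\bar x_t\gets\sum_ip_{t,i}v_i$\;
Probing: make two queries near $\bar x_t$ and form $\widehat g_t\in\R^M$\;
}
\KwOut{the average of $\bar x_1,\dots,\bar x_{T'}$.}
\caption{Exponential weights with estimated directional derivatives}
\label{alg:ew}
\end{algorithm}

\begin{lemma}\label{lem:ew}
Suppose that $\E[\exp(|\widehat g_{t,i}|/\nu)\mid\text{past}]\le2$ for all $t,i$, and that $T'\ge\log2M$. With $\eta=\sqrt{\log(2M)/T'}/(2\nu)$, every fixed probability vector $p^*$ satisfies
\[
\frac1{T'}\sum_{t=1}^{T'}\E\ip{\widehat g_t}{p_t-p^*}\lesssim\nu\sqrt{\frac{\log2M}{T'}}.
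\]
\end{lemma}

Our probe is a Gaussian vector whose covariance mixes optimal designs for the approximating subspaces at all scales. Its cost is governed by
\[
\bar n(\eps):=\sup_{r\ge\eps}\,(r/\eps)^2n(r),\qquad\text{which satisfies}\quad n(\eps)\le\bar n(\eps)\le n(\eps)/\eps^2.
\]

\begin{theorem}\label{thm:upper}
Suppose the norm has type 2 with constant $\tau$, and $K$ lies in the convex hull of $M$ of its points. Then
\[
N(3\eps)\lesssim\frac{\tau^2\,\bar n(\eps)}{\eps^2}\,\log(2M)\log^2(1/\eps).
\]
\end{theorem}

If $n(r)$ scales as $r^{-\beta}$ with $\beta\ge2$ over the relevant range, then $\bar n$ and $n$ have the same order. Theorems~\ref{thm:lower} and \ref{thm:upper} then match up to powers of $\tau$, $\log 2M$ and $\log(1/\eps)$.

\begin{example}
Let $K$ be the $\ell_1$ ball and let the norm be $\ell_q$ for a fixed $2<q\le\infty$. Then $n(r)=\widetilde{\mathcal O}(d^{2/q}r^{-2})$, with a matching lower bound for $d^{1/q-1/2}\le r\le c_q$ \cite{gluskin,alon}. Hence $N(\eps)=\widetilde\Theta(d^{2/q}\eps^{-4})$ for $d^{1/q-1/2}\le\eps\le c_q'$. In this scale of norms, only the geometry of \cite{wdbs}, $q=\infty$, avoids a power of $d$.
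\end{example}

\begin{example}
Let $K$ be the convex hull of the columns of a matrix in $[-1,1]^{d\times M}$, with the $\ell_\infty$ norm. Then $n(\eps)$ is the $\eps$-approximate rank of the matrix. Approximate rank thus equals the query complexity up to logarithms, powers of $1/\eps$ and a constant factor in the accuracy.
\end{example}

\begin{remark}
For general $K$ and small constant $\eps$, the type 2 bounds place $N$ between the first and second powers of $n$. Both ends occur. In the Euclidean norm the $\ell_1$ and $\ell_2$ balls both have $n(\eps)\asymp d$. The former takes $\mathcal O(d\log d)$ queries by Theorem~\ref{thm:upper}, and the latter $\Omega(d^2)$ \cite{shamir13,rh,loginov}.
\end{remark}

\section{OPTIMIZATION WITHOUT A SUBSPACE}

Since both $\ell_1$ and $\ell_\infty$ obey Corollary~\ref{cor:iff}, one might expect every norm to do so. This is false, even for the $\ell_1$ ball.

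\begin{theorem}\label{thm:tree}
For every sufficiently large power of two $d$, there is a norm on $\R^d$ with $\|x\|_\infty\le\|x\|\le\|x\|_1$ for which the $\ell_1$ ball $K$ has the following properties.
\begin{enumerate}
\item[(a)] $N(\eps)\lesssim\eps^{-6}\log^3d$ for all $\eps\ge d^{-1/50}$.
\item[(b)] If $\dim V\le d^{1/20}$, then $\dist(e_i,V)>1/4$ for at least a third of the indices $i$. In particular, $n(1/4)>d^{1/20}$.
\end{enumerate}
\end{theorem}

For $\eps<d^{-1/50}$, the bound (\ref{eq:baseline}) is polynomial in $1/\eps$. So $N(\eps)\le\poly(\log d,1/\eps)$ at every accuracy. Applied to $f(x)=\|x-e_i\|$ with a random $i$, part (b) also rules out random subspaces chosen independently of $f$.

The algorithm smooths $f$ along a random walk down a tree, in which each node has its own Hadamard frame of probing directions. The norm makes a typical walk of $t$ steps have length $\widetilde{\mathcal O}(\sqrt t)$. The second differences of a convex function along the walk are nonnegative, and their expectations telescope. Hence $f$ is almost linear across a typical step. A low-dimensional subspace, on the other hand, can make substantial use of only a small part of the tree.

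This example transfers to every class without nontrivial type that is closed under subspaces and quotients.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal C$ be a class of finite-dimensional normed spaces that is closed under isometries, subspaces and quotients. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $p>1$ and $\tau<\infty$, every space in $\mathcal C$ has type $p$ with constant $\tau$.
\item[(ii)] For some $R\ge1$, we have $n(R\eps)\le(S(\eps)/\eps)^R$ for every space in $\mathcal C$, every $K$ and every $\eps$.
\end{enumerate}
\end{theorem}

\section{CONCLUDING REMARKS}

Under nontrivial type, a known constraint on the minimizer removes the dimension from noisy Lipschitz convex optimization exactly when it places the minimizer near a small subspace. Without type there is a second mechanism, based on martingales. Two questions remain open.

1.~What geometric quantity characterizes the complexity in an arbitrary norm? Theorem~\ref{thm:tree} suggests a sequential version of the Kolmogorov width, but we have no matching lower bound.

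2.~Does Theorem~\ref{thm:l1} hold for the nuclear norm? Our clipping argument works one coordinate at a time and does not directly extend to matrices.

\appendix
\section*{APPENDIX: PROOFS}

We abbreviate $S=S(\eps)$.

\subsection*{Proof of Lemma \ref{lem:test}}

Take an algorithm with $T=N(\eps)$ queries and expected error at most $\eps$ on the class. Run it on $f_0$, which need not belong to the class. Let $P_0$ be the law of this run, let $\pi_t$ be the law of $x_t$ under $P_0$, and set
\[
\pi=\frac1S\Big(\pi_{T+1}+\eps^2\sum_{t=1}^T\pi_t\Big).
\]
Fix $f$ in the class with $f^*\le-8\eps$, and put $Q=\sum_{t\le T}\E_{\pi_t}(f-f_0)^2$. If $Q\ge1$ we are done. Otherwise the chain rule gives $\mathrm{KL}(P_0\|P_f)=Q/2<1/2$. By Pinsker's inequality, the total variation distance between $P_0$ and $P_f$ is then at most $1/2$.

By Markov's inequality, the event $\{f(x_{T+1})\le-4\eps\}$ has probability at least $3/4$ under $P_f$. It therefore has probability at least $1/4$ under $P_0$. Since $f_0\ge0$, we get $\E_{\pi_{T+1}}(f-f_0)^2\ge4\eps^2$, and the claim follows. \qed

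\subsection*{Proof of Lemma \ref{lem:span}}

Let $Z=\sum_{j\le k}s_ju_j$. For $g\in\cG(V,a)$ put $Y=\ip gZ$ and $v=\E Y^2\ge1$. Since $|\ip gu|\le1$, we have $\E Y^4\le3v^2+v\le4v^2$. H\"older's inequality gives
\begin{equation}
\E|\ip gZ|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge\frac12.
\label{eq:smallball}
\end{equation}
Let $Z_1,\dots,Z_m$ be independent copies of $Z$, and let $s_l'$ be fresh signs. Symmetrization and the contraction inequality \cite{lt} give
\[
\E\sup_{g\in B_*}\Big(\E|\ip gZ|-\frac1m\sum_{l=1}^m|\ip g{Z_l}|\Big)
\le\frac2m\,\E\sup_{g\in B_*}\sum_{l=1}^ms_l'|\ip g{Z_l}|
\le\frac2m\,\E\Big\|\sum_{l=1}^ms_l'Z_l\Big\|<\frac12.
\]
The last step holds because $\sum_ls_l'Z_l$ has the law of $\sum_{j\le mk}s_ju_j$. Fix a realization for which the supremum on the left is below $1/2$, and let $W=\mathrm{span}(Z_1,\dots,Z_m)$. By (\ref{eq:smallball}), no $g\in\cG(V,a)$ vanishes on $W$.

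If some $\theta\in K$ had $\dist(\theta,V+W)>a$, the Hahn--Banach theorem would give $g\in B_*$ with $g\perp V+W$ and $\ip g\theta>a$. This $g$ would lie in $\cG(V,a)$ and vanish on $W$, a contradiction. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

Suppose that $K\subseteq V+rB$ with $r\ge32\eps$. Put $D(x)=\dist(x,V)$. For $g\in B_*$ with $g\perp V$, define
\[
f_g(x)=\frac{16\eps}r\max\Big\{-\ip gx,\ -\frac r2,\ 2D(x)-3r\Big\}.
\]
This function is convex and has Lipschitz constant at most $32\eps/r\le1$. The choice $g=0$ gives a function $f_0\ge0$.

Let $g\in\cG(V,r/2)$, and take $\theta\in K$ with $\ip g\theta\ge r/2$. Since $D(\theta)\le r$, the constant term attains the maximum at $\theta$. Hence $\theta$ is a global minimizer, $f_g\in\cF$ and $f_g^*=-8\eps$.

If $D(x)\ge3r$, then $2D(x)-3r\ge D(x)\ge|\ip gx|$, so $f_g(x)=f_0(x)$. In this case set $u(x)=0$. Otherwise set $u(x)=(x-x_V)/(3r)$, where $x_V$ is a measurably chosen nearest point of $V$. In both cases $u(x)\in B$ and
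\[
|f_g(x)-f_0(x)|\le48\eps\,|\ip g{u(x)}|.
\]
Draw $x$ from the measure that Lemma~\ref{lem:test} associates with $f_0$, and let $u=u(x)$. With $k=\lceil48^2S\rceil$, we obtain $\E\ip gu^2\ge1/k$ for all $g\in\cG(V,r/2)$.

Let $m$ be the least integer greater than $((4\tau)^pk)^{1/(p-1)}$. Then $\tau(mk)^{1/p}<m/4$ and $m\le(C\tau^pS)^{1/(p-1)}$. By (\ref{eq:type}) and Lemma~\ref{lem:span}, we have $K\subseteq V+W+(r/2)B$ with $\dim W\le m$.

Start from $V=\{0\}$ and $r=1$, and repeat this step while $r\ge32\eps$. There are at most $\log_2(1/\eps)$ steps, and each adds at most $m$ dimensions. \qed

\subsection*{Proof of Theorem \ref{thm:l1}}

We may assume $48\eps<1$, since otherwise $n(48\eps)=0$. For a convex 1-Lipschitz $F$ with $F(0)=0$, write
\[
[F](x)=\tfrac12\max\{F(x),\ -16\eps,\ 2\|x\|_1-3\}.
\]
If $F(\theta)\le-16\eps$ for some $\theta\in K$, then $[F]\in\cF$ and its minimum is $-8\eps$. Moreover, $F(x)\le\|x\|_1$. So any two such functions satisfy
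\begin{equation}
|[F](x)-[F'](x)|\le\tfrac12|F(x)-F'(x)|\,\one\{\|x\|_1\le3\}.
\label{eq:wall}
\end{equation}

\emph{Step 1: $K$ is close to a box.} Apply Lemma~\ref{lem:test} with $f_0=[0]$, and put $b_j=\frac13\E_\pi[|x_j|\one\{\|x\|_1\le3\}]$. Then $\sum_jb_j\le1$. For $g\in\cG(\{0\},16\eps)$, taking $F=-\ip g\cdot$ in (\ref{eq:wall}) gives
\begin{equation}
\frac{\eps^2}S\le\frac14\E_\pi\big[\ip gx^2\one\{\|x\|_1\le3\}\big]\le\frac94\sum_j|g_j|b_j.
\label{eq:box}
\end{equation}
Let $\Lambda=3S/\eps^2$. Given $\theta\in K$, take $g_j=\mathrm{sign}(\theta_j)\one\{|\theta_j|>\Lambda b_j\}$. Then $\sum_j|g_j|b_j\le1/\Lambda$, so (\ref{eq:box}) fails for this $g$. Therefore $\ip g\theta<16\eps$.

Let $\Phi(x)$ be obtained by clipping each $x_j$ to $[-\Lambda b_j,\Lambda b_j]$, and let $D(x)=\|x-\Phi(x)\|_1$. We have shown that $D\le16\eps$ on $K$.

\emph{Step 2: clipping the probes.} For $\|g\|_\infty\le1$ put $F_g(x)=D(x)-\ip g{\Phi(x)}$. This is a sum of continuous univariate functions with successive slopes $-1$, $-g_j$ and $1$. It is therefore convex and 1-Lipschitz in $\ell_1$, and $F_g(0)=0$. If $\theta\in K$ and $\ip g\theta\ge48\eps$, then
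\[
F_g(\theta)\le2D(\theta)-\ip g\theta\le-16\eps.
\]
Apply Lemma~\ref{lem:test} again, now with $f_0=[D]\ge0$. Draw $x$ from the new measure and set $u=\frac13\Phi(x)\one\{\|x\|_1\le3\}\in B$. By (\ref{eq:wall}),
\[
\E\ip gu^2\ge\frac{4\eps^2}{9S}\ge\frac1\Lambda\qquad\text{for all }g\in\cG(\{0\},48\eps).
\]
The coordinates of $u$ satisfy $|u(j)|\le\Lambda b_j$. For $l$ independent copies, Cauchy--Schwarz gives
\[
\E\Big\|\sum_{i\le l}s_iu_i\Big\|_1\le\sum_j\sqrt{l\,\E u(j)^2}\le\sqrt{l\Lambda}\sum_j\sqrt{b_j\,\E|u(j)|}\le\sqrt{l\Lambda}.
\]
Lemma~\ref{lem:span} thus applies with $k=\lceil\Lambda\rceil$ and $m=17k^2$. It yields $n(48\eps)\lesssim\Lambda^2$. \qed

\subsection*{Proof of Proposition \ref{prop:smooth}}

Let $\beta=\log(2d)$ and $h(x)=\beta^{-1}\log\sum_j(e^{\beta x_j}+e^{-\beta x_j})$. Then $\|x\|_\infty\le h(x)\le\|x\|_\infty+1$. The gradient and Hessian of $h$ have entrywise $\ell_1$ norms at most $1$ and $2\beta$, respectively.

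Fix a convex $C^2$ function $\chi$ with $\chi(z)=|z|$ for $|z|\ge1$. The function $\phi(z,z')=(z+z'+\chi(z-z'))/2$ is convex, and is nondecreasing and 1-Lipschitz in each argument. It is at least $\max\{z,z'\}$, with equality when $|z-z'|\ge1$. Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi''(z)=(z(1-z))_+$. Then $0\le\psi'\le1/6$ and $\psi(a)\ge a^3/12$. For $\|g\|_1\le1$ define
\[
F_g(x)=\phi\big(-\ip gx,\ 2h(x)-6\big),\qquad f_g=\frac{\psi(F_g+a)-\psi(a)}{C_0\beta}.
\]
Each $f_g$ is convex and $C^2$, and $f_0\ge0$. By the chain rule, the gradient and Hessian of $f_g$ have entrywise $\ell_1$ norms at most 1 if $C_0\ge2$ is a large enough constant.

On $B$ we have $F_g(x)=-\ip gx$. So for $g\in\cG(\{0\},a)$, the function $f_g$ attains its global minimum $-\psi(a)/(C_0\beta)$ in $K$. This minimum is at most $-8\eps$ when $c=1/(96C_0)$. For $\|x\|_\infty\ge7$ we have $F_g(x)=F_0(x)$, and hence $|f_g(x)-f_0(x)|\le|\ip gx|\one\{\|x\|_\infty\le7\}$ everywhere.

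By Lemma~\ref{lem:test}, the vector $u=x\one\{\|x\|_\infty\le7\}/7$, with $x\sim\pi$, meets the first condition of Lemma~\ref{lem:span} with $k=\lceil49S'(\eps)/\eps^2\rceil$. Since $\ell_\infty$ has type 2 with $\tau^2\lesssim\beta$, the second condition holds for some $m\lesssim\beta k$. \qed

\subsection*{Proof of Lemma \ref{lem:ew}}

Write $\E_t$ for expectation given the past. Since $\eta\le1/(2\nu)$ and $e^{-z}\le1-z+z^2e^{|z|}$, we have $\E_te^{-\eta\widehat g_{t,i}}\le1-\eta\E_t\widehat g_{t,i}+C\eta^2\nu^2$. Let $\Psi_t=\sum_i\exp(-\eta\sum_{t'<t}\widehat g_{t',i})$. Jensen's inequality gives
\[
\E_t\log(\Psi_{t+1}/\Psi_t)\le-\eta\,\E_t\ip{\widehat g_t}{p_t}+C\eta^2\nu^2.
\]
Also $\log(\Psi_{T'+1}/\Psi_1)\ge-\eta\sum_t\ip{\widehat g_t}{p^*}-\log M$. Summing over $t$ bounds the quantity in the lemma by $\log M/(\eta T')+C\eta\nu^2$. Substituting $\eta$ finishes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}

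If $n(\eps)=0$, output $0$ without querying. Assume $n(\eps)\ge1$, and let $\theta_1,\dots,\theta_M\in K$ be the given points.

\emph{The probing distribution.} Let $J=\lceil\log_2(1/\eps)\rceil$ and $r_j=2^j\eps$. For $0\le j\le J$, choose a subspace $V_j$ attaining $n(r_j)$ and points $v_{i,j}\in V_j$ with $\|\theta_i-v_{i,j}\|\le r_j$. Note that $V_J=\{0\}$. For $j<J$, the difference $v_{i,j}-v_{i,j+1}$ has norm at most $3r_j$. It lies in $W_j=V_j+V_{j+1}$, which has dimension at most $2n(r_j)$.

By the Kiefer--Wolfowitz theorem \cite{kw}, some distribution on $W_j\cap B$ has a second moment matrix $\Sigma_j$ such that each $x\in W_j\cap B$ equals $\Sigma_j^{1/2}h$ for some $h$ with $\|h\|_2^2\le\dim W_j$. Hence
\[
v_{i,j}-v_{i,j+1}=\Sigma_j^{1/2}h_{i,j},\qquad\|h_{i,j}\|_2^2\le18r_j^2n(r_j)\le18\eps^2\bar n(\eps).
\]
Put $A=J^{-1/2}[\Sigma_0^{1/2}\ \cdots\ \Sigma_{J-1}^{1/2}]$, $h_i=\sqrt J(h_{i,0},\dots,h_{i,J-1})$ and $v_i=v_{i,0}$. Then
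\[
v_i=Ah_i,\qquad\|h_i\|_2\lesssim J\eps\sqrt{\bar n(\eps)},\qquad\|v_i-\theta_i\|\le\eps.
\]
Let $\gamma$ be a standard Gaussian vector in $\R^{Jd}$. The matrix $AA^\top=J^{-1}\sum_j\Sigma_j$ is the second moment matrix of a distribution on $B$. The central limit theorem, Fatou's lemma and (\ref{eq:type}) therefore give $\E\|A\gamma\|\le\tau$.

\emph{The algorithm.} Set $\delta=\eps/\tau$ and $F(x)=\E f(x+\delta A\gamma)$, so that $f\le F\le f+\eps$. Run Algorithm~\ref{alg:ew} on $v_1,\dots,v_M$. In each round draw a fresh $\gamma$, observe $y^\pm$ at $\bar x_t\pm\delta A\gamma$, and set
\[
\widehat g_{t,i}=\frac{y^+-y^-}{2\delta}\,\ip{h_i}\gamma.
\]
The map $p\mapsto F(\sum_ip_iv_i)$ is convex. Differentiating the Gaussian density shows that it is differentiable, with gradient $\E_t\widehat g_t$ at $p_t$.

The first factor in $\widehat g_{t,i}$ is at most $\|A\gamma\|+|\xi^+-\xi^-|/(2\delta)$ in absolute value. By Gaussian concentration its sub-Gaussian norm is $\mathcal O(\tau/\eps)$. The second factor has sub-Gaussian norm $\mathcal O(\|h_i\|_2)$. A product of two sub-Gaussian variables is sub-exponential, whether or not they are independent. So Lemma~\ref{lem:ew} applies with $\nu=C\tau J\sqrt{\bar n(\eps)}$.

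Write a minimizer as $\sum_ip_i^*\theta_i$, and take $T'=\lceil C\nu^2\log(2M)/\eps^2\rceil$. By convexity and Lemma~\ref{lem:ew},
\[
\frac1{T'}\sum_t\E F(\bar x_t)\le F\Big(\sum_ip_i^*v_i\Big)+\eps\le f^*+3\eps.
\]
Since $f$ is convex and $f\le F$, the output has expected error at most $3\eps$. The algorithm uses $2T'$ queries. \qed

\subsection*{Proof of Theorem \ref{thm:tree}}

\emph{The tree.} Put $L=\lfloor d^{1/20}\rfloor$, $\mu=d^{-9/20}\le L^{-9}$ and $\lambda=2\sqrt{\log d}$. Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. Consider the complete $2d$-ary tree of depth $L$, and give each internal node $\omega$ a diagonal sign matrix $D_\omega$. A \emph{direction} is a pair $\alpha=(\omega,k)$, with associated vector $w_\alpha=D_\omega h_k$. Label the $2d$ edges leaving $\omega$ by the vectors $\pm w_{(\omega,k)}$, $1\le k\le d$. The label $w$ of a uniformly random outgoing edge is symmetric and satisfies $\E ww^\top=I$.

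We choose the signs so that
\begin{equation}
|\ip{w_\alpha}{w_{\alpha'}}|\le\mu d\qquad\text{for all }\alpha\ne\alpha'.
\label{eq:coherence}
\end{equation}
Directions at the same node are orthogonal. With independent uniform signs, Hoeffding's inequality shows that a pair at different nodes violates (\ref{eq:coherence}) with probability at most $2\exp(-d^{1/10}/2)$. There are at most $(2d)^{2L}$ pairs, so a valid choice exists for large $d$.

\emph{The norm.} Let $z_\omega$ be the sum of the labels on the path from the root to $\omega$. Call a node $\omega$ of depth $t\ge1$ \emph{good} if $\|z_{\omega'}\|_\infty\le\lambda\sqrt t$ for every node $\omega'$ on this path, including $\omega$. Define $B$ as the convex hull of the following vectors and their negatives:
\begin{equation}
e_i\ \ (1\le i\le d),\qquad w_\alpha\ \ (\text{all }\alpha),\qquad\frac{z_\omega}{\lambda\sqrt t}\ \ (\omega\text{ good, of depth }t).
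\label{eq:generators}
\end{equation}
All of these lie in $[-1,1]^d$, so $\|x\|_\infty\le\|x\|\le\|x\|_1$.

Let $Z_t$ be the value of $z_\omega$ after $t$ steps of the uniform walk down the tree. Each coordinate of $Z_t$ is a martingale with increments $\pm1$. By the maximal Azuma inequality and a union bound, the node at depth $t$ fails to be good with probability at most $2de^{-\lambda^2/2}=2/d$. Since $\|Z_t\|\le t$ always,
\begin{equation}
\E\|Z_t\|\le\lambda\sqrt t+2t/d\le2\lambda\sqrt t\qquad(0\le t\le L).
\label{eq:walk}
\end{equation}

\emph{Part (a).} Put $\zeta=\eps/9$, $\ell=\lceil\lambda^2/\zeta^2\rceil$ and $\delta=\zeta/(\lambda\sqrt\ell)$. For $\eps\ge d^{-1/50}$ and large $d$, we have $\ell\le L$. To probe at $x\in K$, draw $t$ uniformly from $\{0,\dots,\ell-1\}$, draw a fresh walk, and let $w=Z_{t+1}-Z_t$. Observe $y^\pm$ at $x+\delta Z_t\pm\delta w$, and form
\[
\widetilde g=\frac{y^+-y^-}{2\delta}\,w.
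\]
Let $g$ be a subgradient of $f$ at $x+\delta Z_t$, chosen as a function of that point, and put
\[
\rho_\pm=f(x+\delta Z_t\pm\delta w)-f(x+\delta Z_t)\mp\delta\ip gw\ge0.
\]
Given $t$ and the node reached at depth $t$, we have $\E ww^\top=I$. Thus $\E\widetilde g=\E g+\E[(\rho_+-\rho_-)w]/(2\delta)$. For a minimizer $x^*\in K$ we have $|\ip w{x-x^*}|\le2$, so
\[
\ip{\E\widetilde g}{x-x^*}\ge\E\ip g{x-x^*}-\E(\rho_++\rho_-)/\delta.
\]
By the conditional symmetry of $w$ and (\ref{eq:walk}),
\[
\E(\rho_++\rho_-)=\frac2\ell\sum_{j=0}^{\ell-1}\E\big[f(x+\delta Z_{j+1})-f(x+\delta Z_j)\big]\le\frac{2\delta}\ell\,\E\|Z_\ell\|\le4\delta\zeta.
\]
By convexity and (\ref{eq:walk}),
\[
\E\ip g{x-x^*}\ge\E\big[f(x+\delta Z_t)-f(x^*+\delta Z_t)\big]\ge f(x)-f^*-4\zeta.
\]
Combining these bounds gives $\ip{\E\widetilde g}{x-x^*}\ge f(x)-f^*-8\zeta$.

Run Algorithm~\ref{alg:ew} on the $2d$ points $v_i\in\{\pm e_j\}$, with the estimates $\ip{\widetilde g}{v_i}$. Since $\|w\|\le1$, each estimate is at most $1+|\xi^+-\xi^-|/(2\delta)$ in absolute value. Lemma~\ref{lem:ew} applies with $\nu\lesssim1/\delta\lesssim\eps^{-2}\log d$. After $T'\lesssim\eps^{-6}\log^3d$ rounds its bound is at most $\zeta$. By convexity, the expected error of the output is then at most $9\zeta=\eps$.

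\emph{Part (b).} Let $\dim V=m\le L$. By Auerbach's lemma, $V$ has a basis $u_1,\dots,u_m$ of unit vectors in which the coefficients of each $v\in V$ are at most $\|v\|$ in absolute value. Expanding in the generators (\ref{eq:generators}), we can write
\[
u_l=b_l+\sum_\alpha c_{l,\alpha}w_\alpha,\qquad\|b_l\|_1\le1,\qquad\sum_\alpha|c_{l,\alpha}|\le L.
\]
Call $\alpha$ \emph{heavy} if $|c_{l,\alpha}|\ge L^{-4}$ for some $l$. There are at most $L^6$ heavy directions. Let $\cD$ contain each heavy direction $(\omega,k)$ together with the directions of all edges on the path from the root to $\omega$. Then $|\cD|\le L^7$. On every path from the root, the edges whose directions lie in $\cD$ form an initial segment.

Let $P$ be the Euclidean projection onto $\mathrm{span}\{w_\alpha:\alpha\in\cD\}$. By (\ref{eq:coherence}),
\[
\Big\|\sum_{\alpha\notin\cD}c_{l,\alpha}w_\alpha\Big\|_2^2\le d\,(L^{-3}+\mu L^2)\le2dL^{-3}.
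\]
Hence $\|(I-P)u_l\|_2^2\le2+4dL^{-3}\le5dL^{-3}$. Put $g_i=(I-P)e_i$. Then
\[
\frac1d\sum_i\sum_l\ip{g_i}{u_l}^2\le5L^{-2},\qquad\frac1d\sum_i\|Pe_i\|_2^2\le\frac{L^7}d.
\]
By Markov's inequality, at least a third of the indices $i$ satisfy both
\begin{equation}
\sum_l\ip{g_i}{u_l}^2\le15L^{-2}\qquad\text{and}\qquad\|Pe_i\|_2^2\le3L^7/d.
\label{eq:index}
\end{equation}
Fix such an $i$. We show that $\|g_i\|_*\le3$ by testing $g_i$ on the three kinds of generators.

First, $|\ip{g_i}{e_j}|\le\|g_i\|_2\le1$.

Second, $\ip{g_i}{w_\alpha}=0$ for $\alpha\in\cD$. By (\ref{eq:coherence}), the Gram matrix of $\{w_{\alpha'}:\alpha'\in\cD\}$ has least eigenvalue at least $d(1-L^7\mu)\ge d/2$. For $\alpha\notin\cD$ this gives
\[
\|Pw_\alpha\|_2^2\le\frac2d\sum_{\alpha'\in\cD}\ip{w_\alpha}{w_{\alpha'}}^2\le2L^7\mu^2d.
\]
Together with (\ref{eq:index}), we obtain for $\alpha\notin\cD$ that
\begin{equation}
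|\ip{g_i}{w_\alpha}-\ip{e_i}{w_\alpha}|\le\|Pe_i\|_2\|Pw_\alpha\|_2\le\sqrt6\,L^7\mu\le1/L.
\label{eq:edge}
\end{equation}
In particular, $|\ip{g_i}{w_\alpha}|\le2$ for all $\alpha$.

Third, let $\omega$ be good and of depth $t$. Let $\omega'$ be the end of the initial segment of its path that uses directions in $\cD$. This segment contributes nothing to $\ip{g_i}{z_\omega}$, and (\ref{eq:edge}) applies to each of the at most $L$ remaining edges. Therefore
\[
|\ip{g_i}{z_\omega}|\le|\ip{e_i}{z_\omega-z_{\omega'}}|+1\le2\lambda\sqrt t+1\le3\lambda\sqrt t.
\]
This proves $\|g_i\|_*\le3$.

Suppose now that $\|e_i-v\|\le1/4$ for some $v\in V$. Then $\|v\|\le2$, so (\ref{eq:index}) and Cauchy--Schwarz give $|\ip{g_i}v|\le2\sqrt{15/L}$. Also $\ip{g_i}{e_i}=1-\|Pe_i\|_2^2$. It follows that
\[
\frac34\ge\ip{g_i}{e_i-v}\ge1-\frac{3L^7}d-2\sqrt{\frac{15}L},
\]
which is false for large $d$. \qed

\subsection*{Proof of Theorem \ref{thm:dichotomy}}

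Theorem~\ref{thm:lower} shows that (i) implies (ii), because $S/\eps\ge2$.

For the converse we use Pisier's theorem \cite{pisier} in its uniform form: for every $m$ there are $p>1$ and $\tau<\infty$ such that each normed space with no subspace 2-isomorphic to $\ell_1^m$ satisfies (\ref{eq:type}). We recall why the constants depend only on $m$. Let $t_k$ be the least constant with
\[
\E\Big\|\sum_{j\le k}s_ju_j\Big\|^2\le t_k^2\,k\sum_{j\le k}\|u_j\|^2\qquad\text{for all }u_1,\dots,u_k.
\]
If $t_m$ is close enough to 1, near-extremal vectors span a 2-isomorphic copy of $\ell_1^m$. Otherwise $t_m\le1-\eta_m$, where $\eta_m>0$ depends only on $m$. The inequality $t_{kl}\le t_kt_l$ then gives the required power decay.

Suppose that (i) fails. Then $\mathcal C$ contains a space 2-isomorphic to $\ell_1^m$ for every $m$. The space of Theorem~\ref{thm:tree} is a quotient of some $\ell_1^m$, through the map that sends the basis vectors to the generators (\ref{eq:generators}). So for every large power of two $d$, the class $\mathcal C$ contains a space $(\R^d,\|\cdot\|')$ with $\frac12\|x\|\le\|x\|'\le\|x\|$, where $\|\cdot\|$ is the norm of that theorem.

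The $\ell_1$ ball $K$ lies in the unit ball of $\|\cdot\|'$. Every function that is 1-Lipschitz for $\|\cdot\|'$ is also 1-Lipschitz for $\|\cdot\|$. In the new norm we therefore have
\[
n(1/8)>d^{1/20},\qquad N(\eps)\lesssim\eps^{-6}\log^3d\quad\text{for }\eps\ge d^{-1/50}.
\]
For any $R\ge1$, taking $\eps=1/(8R)$ and letting $d\to\infty$ contradicts (ii). \qed

\end{document}
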